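\documentclass[3p,10pt,a4paper,fleqn,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sR}{\mathbb R}
\newcommand{\sN}{\mathbb N}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Ren}{\mathcal R}
\newcommand{\Ts}{\mathcal T}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bB}{\mathbf B}
\newcommand{\Proof}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\begin{frontmatter}

\title{\Large\bf An axiomatic characterization of generalized entropies\\ under an arbitrary averaging rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all entropies for which the conditional entropy depends only on the weighted law of the conditional distributions. The weights may come from any continuous function that vanishes exactly at zero. No mean is prescribed, and the entropy need not be continuous, analytic, symmetric, expandable or maximal at the uniform distribution. Unless the entropy depends on the dimension alone, the weights must be escort weights of some order $\alpha>0$. The real solutions bounded on three-point distributions are the multiples of the R\'enyi entropy of order $\alpha$, up to a term depending on the dimension. For escort weights with $\alpha\neq1$ and any monotone mean, the characterization is stable with the optimal constant $1$, without any regularity assumption on the entropy. Characterizations of the Nath and Havrda-Charv\'at-Tsallis entropies follow.
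\end{abstract}

\end{frontmatter}

\section{Introduction}

The entropies of R\'enyi \cite{Renyi}, Nath \cite{Nath} and Havrda-Charv\'at-Tsallis \cite{HC,Tsallis} each obey a version of Shannon's strong additivity, in which the entropy of a marginal is combined with a conditional entropy to give the entropy of the joint distribution. Three choices enter such a rule: the weights of the conditional distributions, the mean which averages their entropies, and the operation which combines the two terms. The usual choices are escort weights, a quasi-linear mean, and addition or a pseudo-addition.

Earlier axiomatic systems make these choices and then add regularity. Continuity, maximality and expandability are assumed in \cite{Khinchin,Abe,JA,GSK}. Ili\'c and Stankovi\'c \cite{IS}, following \cite{Nambiar}, replace the last two by an analyticity condition on the entropy of the uniform distribution, and still use continuity in the proof. More general rules have since been treated, again with regularity assumptions. Jizba and Korbel \cite{JK17,JK20} keep the first three axioms of Khinchin, and Leinster \cite[Chapter 7]{Leinster} assumes symmetry, invariance under absent outcomes, a form of continuity and monotonicity. On the other hand, regularity is known to be unnecessary for the fixed linear rule with coefficients $p_k^\alpha$. This was shown by Dar\'oczy \cite{Daroczy} for $\alpha\ne1$ under a symmetry assumption, and by J\"ackle and Keller \cite{Jackle} for $\alpha\neq1,2$ without it. Stability results for that rule are surveyed in \cite{GM}.

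In this paper we give up both the regularity and the form of the rule. Our only axiom says that the conditional entropy is \emph{some} function of the weighted law of the conditional distributions. We find all its solutions with values in an abelian group, for every continuous weight function vanishing exactly at zero. The escort weights and the form of the mean become conclusions. In particular, for $\alpha\neq1$ the main theorem of \cite{IS} needs neither analyticity nor continuity, and its quasi-linear mean can be replaced by an arbitrary functional, the only additional freedom being a term that depends on the dimension. We also show that, for $\alpha\ne1$ and any monotone escort mean, an error of at most $\varepsilon$ in the axiom puts the entropy within $\varepsilon$ of a multiple of the R\'enyi entropy plus such a term, in all dimensions at once.

Section \ref{sec:cond} introduces the axiom and determines the weights. The order $\alpha=1$ is treated in section \ref{sec:Shannon}. The main results, Theorems \ref{thm:main} and \ref{thm:stable}, are proved in section \ref{sec:Nath}, and the pseudo-additive entropies are considered in section \ref{sec:Tsallis}.

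\section{Conditional entropy}
\label{sec:cond}

For $n\ge2$, let $\Delta_n$ be the set of vectors $P=(p_1,\dots,p_n)$ with $p_k\geq0$ and $\sum_kp_k=1$. We write $U_n=(1/n,\dots,1/n)$ and $e_n=(1,0,\dots,0)$, and take logarithms to the base $2$. A marginal $P\in\Delta_n$ and conditional distributions $\bQ=(Q_1,\dots,Q_n)\in\Delta_m^n$ determine the joint distribution
\begin{equation}
P\bQ=(p_1Q_1,\dots,p_nQ_n)\in\Delta_{nm}.
\end{equation}
If every $Q_k$ equals $Q$, this is the direct product $P\star Q$.

A \emph{weight function} is a continuous function $\omega:[0,1]\to[0,\infty)$ which vanishes exactly at $0$. It gives a set $I$ of indices the weight
\begin{equation}
w_P(I)=\frac{\sum_{k\in I}\omega(p_k)}{\sum_{k=1}^n\omega(p_k)}.
\end{equation}
The escort weights $p_k^{(\alpha)}=w_P(k)$ correspond to $\omega(x)=x^\alpha$.

Let $G$ be an abelian group and let $\Hs_n:\Delta_n\to G$, $n\geq2$, be arbitrary functions. We often omit the subscript. With $\delta_Q$ denoting the unit mass at $Q$, the axiom is the following.

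\begin{description}
\item[CA:] There is a $G$-valued function $M$ of finitely supported probability measures on the sets $\Delta_m$ such that, for all $n,m\geq2$, $P\in\Delta_n$ and $\bQ\in\Delta_m^n$,
\begin{equation}
\Hs_{nm}(P\bQ)=\Hs_n(P)+M(\nu_{P,\bQ}),\quad\text{where}\quad \nu_{P,\bQ}=\sum_{k=1}^nw_P(k)\,\delta_{Q_k}.
\end{equation}
\end{description}

We call $a:\sN\to G$ \emph{completely additive} if $a(nm)=a(n)+a(m)$. For such $a$ and $b\in G$, the functions $\Hs_n=b+a(n)$ satisfy [\textbf{CA}], and they can be added to any solution. The letters $a$ and $b$ have this meaning throughout.

We use two standard facts on the Cauchy equation. First, let $A$ be defined on a nondegenerate closed interval with endpoint $0$, and let $A(x+y)=A(x)+A(y)$ whenever $x,y,x+y$ lie in it. Then $A$ has a unique additive extension $\sR\to G$, given by $A(x)=NA(x/N)$ for large $N$ and by $A(-x)=-A(x)$. Second, a real additive function which is bounded on one side on a nondegenerate interval is linear.

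The following lemma shows that expandability is automatic once the dimension term is removed.

\begin{lemma}\rm
\label{lem:zeros}
If [\textbf{CA}] holds, then $\Hs_n(P)=b+a(n)+E(P)$, where $E$ satisfies [\textbf{CA}], vanishes on point masses, is unchanged when zeros are inserted anywhere in $P$, and obeys $E(P\star Q)=E(P)+E(Q)$. Moreover, $b=\Hs(Q)-M(\delta_Q)$ for every $Q$.
\end{lemma}

\Proof Put $\Hs'(Q)=M(\delta_Q)$, so that $\Hs(P\star Q)=\Hs(P)+\Hs'(Q)$. The vector $e_2\star(P\bQ)$ is a joint distribution with marginal $e_2\star P$ and with the same measure $\nu_{P,\bQ}$, because zeros have no weight. Evaluating its entropy in both ways gives $\Hs'(P\bQ)=\Hs'(P)+M(\nu_{P,\bQ})$. Hence $D=\Hs-\Hs'$ satisfies $D(P\bQ)=D(P)$.

Cutting $(0,0,x,1-x,0,0)$ into two and into three equal blocks, we get $D(x,1-x)=D(0,1,0)$. So $D$ is a constant $b$ on $\Delta_2$. Cutting $P\star e_2$ into $n$ and into two equal blocks, we get $D=b$ on every $\Delta_n$.

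The function $\Hs'$ is additive on direct products and $e_n\star e_m=e_{nm}$. Thus $a(n)=\Hs'(e_n)$, with $a(1)=0$, is completely additive. Let $E=\Hs'-a(n)$ on $\Delta_n$. Then $E$ is additive on direct products, $E(e_n)=0$, and $E$ satisfies [\textbf{CA}] with $M-a(m)$ in place of $M$.

For the rest of the proof, regard $P\in\Delta_n$ as a distribution on the sites $0,\dots,n-1$. If $P'\in\Delta_{n'}$ arises from $P$ by appending zeros, then $e_{n'}\star P=e_n\star P'$, so $E(P)=E(P')$. Therefore $E$ is a function of finitely supported distributions on $\{0,1,2,\dots\}$. It is invariant under the dilation $k\mapsto mk$, which turns $P$ into $P\star e_m$.

It is also invariant under translations. For $j\ge n$, the translate of $P$ by $j$ is $(0,1)\star P$, with $P$ regarded as an element of $\Delta_j$. Every such translation therefore adds $E(0,1)$. Translating by $n$ and then by $2n$ is the same as translating by $3n$, so $E(0,1)=0$. An arbitrary translation followed by a sufficiently long one is again a long one, so it also leaves $E$ unchanged.

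Now move the mass at each site $k$ to one of the sites $2k$, $2k+1$. The result is $P\bQ$ with $Q_k\in\{(1,0),(0,1)\}$, so the change of $E$ depends only on the total weight $t$ of the masses sent to odd sites. By continuity of $\omega$, every $t\in[0,1]$ occurs in a move $(1-p,p)\mapsto(1-p,0,0,p)$. This move is a dilation, so the change is always zero. Consequently, if each cell $\{2k,2k+1\}$ contains at most one atom, the atoms may be moved within their cells without changing $E$. By translation, the same holds for the cells $\{2k-1,2k\}$.

Suppose that $P$ has an atom at $x$ and none at $x+1$. Dilate by $2$, move this atom from $2x$ to $2x+1$ using the first family of cells, move it to $2x+2$ using the second, and undo the dilation. We have moved the atom from $x$ to $x+1$ without changing $E$. Every placement of a sequence of positive masses can be reached from the placement without zeros by such moves, starting with the last atom. \done

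For $Q\in\Delta_m$, let $P[I,Q]$ be the vector obtained from $P$ by replacing $p_k$ with the block $p_kQ$ for each $k\in I$. Up to zeros, it is $P\bQ$ with $Q_k=Q$ for $k\in I$ and $Q_k=e_m$ otherwise. By the lemma,
\begin{equation}
\label{eq:K}
E(P[I,Q])=E(P)+K_Q(w_P(I)),\quad\text{where}\quad K_Q(t)=M\big(t\delta_Q+(1-t)\delta_{e_m}\big)-a(m).
\end{equation}
Note that $K_Q(0)=0$ and $K_Q(1)=E(Q)$. If $J$ is disjoint from $I$, we also write $J$ for the corresponding entries of $P[I,Q]$. Splitting $I$ and $J$ by $Q$ together or one after the other gives the same vector. So does splitting $I$ by $Q$ and $J$ by $R$ in either order. Hence
\begin{align}
\label{eq:sum}
&K_Q\big(w_P(I)+w_P(J)\big)=K_Q\big(w_P(I)\big)+K_Q\big(w_{P[I,Q]}(J)\big),\\
\label{eq:swap}
&K_Q\big(w_P(I)\big)+K_R\big(w_{P[I,Q]}(J)\big)=K_R\big(w_P(J)\big)+K_Q\big(w_{P[J,R]}(I)\big).
\end{align}
Evaluating one distribution in two ways is the classical method for recursive entropies \cite{Daroczy,AD}. Here the dependence of $K_Q$ on the weight is itself unknown. We first determine the weights.

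\begin{theorem}\rm
\label{thm:weights}
If [\textbf{CA}] holds and some $\Hs_n$ is not constant, then $\omega(x)=Cx^\alpha$ with $C,\alpha>0$.
\end{theorem}

\Proof For $R\in\Delta_r$, let $\tilde I$ be the set of entries $r_jp_k$ of $R\star P$ with $k\in I$. Since $R\star(P[I,Q])=(R\star P)[\tilde I,Q]$, additivity of $E$ and (\ref{eq:K}) give
\begin{equation}
\label{eq:tilde}
K_Q\big(w_{R\star P}(\tilde I)\big)=K_Q\big(w_P(I)\big)\quad\text{for all }Q.
\end{equation}
The function $R\mapsto w_{R\star P}(\tilde I)$ is continuous on $\Delta_r$ and equals $w_P(I)$ at $e_r$. We claim that it is constant.

Suppose that it is not, for some $P$, $I$ and $r$. By (\ref{eq:tilde}), every $K_Q$ is then constant on a nonempty open interval $W\subset(0,1)$. Fix $Q\in\Delta_m$, and choose $p$ with $w_{(p,1-p)}(1)\in W$. Apply (\ref{eq:sum}) to $P=(p,x,1-p-x)$, $I=\{1\}$, $J=\{2\}$. For small $x\ge0$ both $w_P(I)$ and $w_P(I)+w_P(J)$ lie in $W$, so $K_Q(w_{P[I,Q]}(J))=0$. The argument here is continuous in $x$ and vanishes only at $x=0$. Hence $K_Q=0$ on some interval $[0,\eta]$, $\eta>0$.

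Keep these $I$ and $J$, and let $P\in\Delta_3$ be arbitrary. Some entry of $P[I,Q]$ is at least $1/(m+2)$, so
\[
w_{P[I,Q]}(J)\le L\,w_P(J),\quad\text{where}\quad L=3\max_{[0,1]}\omega\Big/\min_{[1/(m+2),1]}\omega.
\]
The continuous map $P\mapsto(w_P(1),w_P(2),w_P(3))$ sends each face of $\Delta_3$ into itself. It is therefore onto, by a standard consequence of Brouwer's theorem. Now (\ref{eq:sum}) gives $K_Q(t+h)=K_Q(t)$ whenever $t\ge0$, $0\le h\le\eta/L$ and $t+h\le1$. Thus $E(Q)=K_Q(1)=K_Q(0)=0$ for every $Q$, contrary to the hypothesis. This proves the claim.

Normalize $\omega(1)=1$, and apply the claim with $R=U_r$ and $P=(x,y,1-x-y)$. It gives $\omega(x/r)/\omega(x)=\omega(y/r)/\omega(y)$ for $x,y>0$, $x+y\le1$. This ratio is therefore constant on $(0,1)$, and by continuity $\omega(x/r)=\omega(x)\omega(1/r)$ on $[0,1]$. For a rational $q=j/r\in(0,1]$ we get
\[
\omega(qx)\,\omega(1/j)=\omega(x/r)=\omega(x)\,\omega(1/r).
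\]
Comparison with the case $x=1$ yields $\omega(qx)=\omega(q)\omega(x)$. By continuity $\omega$ is multiplicative, so $\omega(x)=x^\alpha$, and $\alpha>0$ because $\omega(0)=0$. \done

\section{Shannon entropy}
\label{sec:Shannon}

We denote the Shannon entropy by $\Ren_1(P)=-\sum_kp_k\log p_k$. The first assertion of the next theorem can be found in \cite{AD} (see also \cite[Section 2.1]{GM}), and the second is due to Diderrich \cite{Diderrich}. They are usually stated with $u(1/2)=1$, which can be arranged by adding a multiple of $\Ren_1(x,1-x)$.

\begin{theorem}\rm
\label{thm:known}
Let $u:[0,1]\to\sR$ satisfy $u(0)=u(1)=0$ and
\begin{equation}
\label{eq:FE}
u(x)+(1-x)\,u\Big(\frac{y}{1-x}\Big)=u(y)+(1-y)\,u\Big(\frac{x}{1-y}\Big);\qquad x,y\in[0,1),\ x+y\le1.
\end{equation}
Then $u(x)=x\ell(x)+(1-x)\ell(1-x)$ on $(0,1)$ for some $\ell:(0,\infty)\to\sR$ with $\ell(xy)=\ell(x)+\ell(y)$. If $u$ is bounded, then $u(x)=c\,\Ren_1(x,1-x)$ for some $c\in\sR$.
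\end{theorem}

The axiom [\textbf{CA}] with ordinary weights can be reduced to this equation.

\begin{theorem}\rm
\label{thm:Shannon}
Let $\omega(x)=x$. The functions $\Hs_n:\Delta_n\to G$ satisfy [\textbf{CA}] if and only if
\begin{equation}
\label{eq:beta}
\Hs_n(P)=b+a(n)+\sum_{p_k>0}\beta(p_k,\log p_k)
\end{equation}
for a biadditive $\beta:\sR\times\sR\to G$. If, in addition, $G=\sR$ and $\Hs_3$ is bounded, then $\Hs_n=b+a(n)+c\,\Ren_1$ for some $c\in\sR$.
\end{theorem}

\Proof For the functions (\ref{eq:beta}) and $\nu=\nu_{P,\bQ}$, the difference $\Hs(P\bQ)-\Hs(P)$ equals $a(m)+\sum_Q\sum_{q_l>0}\beta(\nu(\{Q\})q_l,\log q_l)$. So [\textbf{CA}] holds.

Conversely, assume [\textbf{CA}]. Since $w_{P[I,Q]}(J)=w_P(J)$, equation (\ref{eq:sum}) says that $K_Q$ is additive on $[0,1]$. It extends to an element of the group $V$ of additive maps $\sR\to G$, which is a real vector space under $(t\phi)(x)=\phi(tx)$. By (\ref{eq:K}),
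\begin{equation}
\label{eq:KE}
K_Q(t)=E(tQ,1-t)-E(t,1-t);\qquad 0\le t\le1.
\end{equation}
Thus $K_Q$ ignores the zeros of $Q$ and vanishes for point masses. Applying (\ref{eq:K}) to the $k$-th entry of $(tP,1-t)$, we obtain the identity
\begin{equation}
\label{eq:rec}
K_{P[\{k\},Q]}=K_P+p_kK_Q\quad\text{in }V.
\end{equation}
We shall use it only for $Q\in\Delta_2$.

For $x,y>0$, put $F(x,y)=(x+y)K_{(x,y)/(x+y)}$. By (\ref{eq:rec}),
\[
F(x,y)+F(x+y,z)=F(y,z)+F(x,y+z).
\]
As is well known for this cocycle equation (cf.\ \cite{JKT}), the function $B(x,y)=F(x,y)-F(y,x)$ is biadditive. Indeed, adding the equations for $(x,y,z)$ and $(z,x,y)$ and subtracting that for $(x,z,y)$ gives $B(x+y,z)=B(x,z)+B(y,z)$. Hence $B(2x,2y)=4B(x,y)$, whereas $B(2x,2y)=2B(x,y)$ by the definition of $F$. So $F$ is symmetric, and $K_{(x,y,z)}=K_{(y,x,z)}$ on $\Delta_3$. By (\ref{eq:rec}), this is equation (\ref{eq:FE}) for the $V$-valued function $u(x)=K_{(x,1-x)}$.

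A basis of $V$ embeds it in a product of copies of $\sR$. Apply Theorem \ref{thm:known} in each coordinate, and then a linear projection of the product onto $V$. We obtain $\ell:(0,\infty)\to V$ with $\ell(xy)=\ell(x)+\ell(y)$ such that $K_P=\sum_{p_k>0}p_k\ell(p_k)$ for $P\in\Delta_2$. By (\ref{eq:rec}) and induction, this holds for all $P$. Evaluation at $1$ gives (\ref{eq:beta}) with $\beta(x,y)=\ell(2^y)(x)$.

Finally, let $G=\sR$ and let $\Hs_3$ be bounded. Then $E$ is bounded on $\Delta_3$, and on $\Delta_2$ by Lemma \ref{lem:zeros}. For $Q\in\Delta_2$, (\ref{eq:KE}) shows that $K_Q$ is bounded on $[0,1]$, so $K_Q(t)=tE(Q)$. Evaluating (\ref{eq:rec}) and (\ref{eq:FE}) at $1$, we see that $E$ itself obeys the recursion (\ref{eq:rec}) for $Q\in\Delta_2$, and that $E(x,1-x)$ is a bounded solution of (\ref{eq:FE}). Theorem \ref{thm:known} and induction give $E=c\,\Ren_1$. \done

\section{Nath entropy}
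\label{sec:Nath}

For $\alpha>0$, $\alpha\ne1$, the R\'enyi entropy is
\begin{equation}
\Ren_\alpha(P)=\frac{\log s(P)}{1-\alpha},\quad\text{where}\quad s(P)=\sum_{k=1}^np_k^\alpha .
\end{equation}
The Nath entropies are the functions $c\,\Ren_\alpha$ with $c>0$ and $\alpha>0$. We have $s(P\star Q)=s(P)s(Q)$. The range of $s$ on $\Delta_n$ is the closed interval with endpoints $1$ and $n^{1-\alpha}$, and $s(P)=1$ only for point masses. Together with Theorem \ref{thm:Shannon}, the following theorem lists all solutions of [\textbf{CA}].

\begin{theorem}\rm
\label{thm:main}
Let $\omega$ be a weight function which is not proportional to $x$. Let the functions $\Hs_n:\Delta_n\to G$, not all of them constant, satisfy [\textbf{CA}]. Then $\omega(x)=Cx^\alpha$ with $\alpha>0$, $\alpha\ne1$, and
\begin{equation}
\label{eq:main}
\Hs_n(P)=b+a(n)+A\big(\log s(P)\big)
\end{equation}
for an additive $A:\sR\to G$. Conversely, every family (\ref{eq:main}) satisfies [\textbf{CA}] with $\omega(x)=x^\alpha$.

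If, in addition, $G=\sR$ and $\Hs_2$ is bounded below, then $\Hs_n=b+a(n)+c\,\Ren_\alpha$ for some $c\in\sR$. If moreover $\Hs_n(e_n)=0$ for all $n$, then $\Hs$ is a Nath entropy when $\Hs_2(U_2)>0$, and the R\'enyi entropy when $\Hs_2(U_2)=1$.
\end{theorem}

\Proof By Theorem \ref{thm:weights} we may take $\omega(x)=x^\alpha$, $\alpha\ne1$. Let $Q$ not be a point mass, and put $z_Q=s(Q)-1\neq0$. For any $u,v\geq0$ with $u+v\le1$, there is $P\in\Delta_3$ in which $I=\{1\}$ and $J=\{2\}$ have the weights $u$ and $v$. Then $w_{P[I,Q]}(J)=v/(1+uz_Q)$. Define $A_Q$ on the interval with endpoints $0$ and $\log s(Q)$ by
\[
A_Q\big(\log(1+tz_Q)\big)=K_Q(t);\qquad0\le t\le1.
\]
Equation (\ref{eq:sum}) becomes
\[
A_Q(x+y)=A_Q(x)+A_Q(y),\quad\text{where}\quad x=\log(1+uz_Q),\quad x+y=\log\big(1+(u+v)z_Q\big).
\]
All pairs for which $x$, $y$ and $x+y$ lie in the interval arise in this way. So $A_Q$ extends to an additive map $\sR\to G$.

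We show that $A_Q$ does not depend on $Q$. Let $R$ not be a point mass, and put $\xi=uz_Q$, $\zeta=vz_R$. Equation (\ref{eq:swap}) reads
\[
A_Q\big(\log(1+\xi)\big)+A_R\Big(\log\frac{1+\xi+\zeta}{1+\xi}\Big)=A_R\big(\log(1+\zeta)\big)+A_Q\Big(\log\frac{1+\xi+\zeta}{1+\zeta}\Big),
\]
which by additivity is equivalent to
\[
(A_Q-A_R)\Big(\log\Big(1+\frac{\xi\zeta}{1+\xi+\zeta}\Big)\Big)=0.
\]
As $u=v$ runs through $[0,1/2]$, the argument covers a nondegenerate interval. Such an interval generates the group $\sR$, so $A_Q=A_R$. Calling the common map $A$, we get $E(Q)=K_Q(1)=A(\log s(Q))$. This also holds for point masses, and (\ref{eq:main}) follows.

Conversely, (\ref{eq:main}) gives
\begin{equation}
\label{eq:cond}
\Hs(P\bQ)-\Hs(P)=a(m)+A\Big(\log\sum_kp_k^{(\alpha)}s(Q_k)\Big),
\end{equation}
which depends only on $\nu_{P,\bQ}$. If $G=\sR$ and $\Hs_2$ is bounded below, then $A$ is bounded below on an interval, and hence linear. The last assertions follow from $\Hs_n(e_n)=b+a(n)$ and $\Ren_\alpha(U_2)=1$. \done

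By Lemma \ref{lem:zeros}, boundedness of $\Hs_3$ implies that of $\Hs_2$. Thus, for every weight function, a real solution of [\textbf{CA}] with bounded $\Hs_3$ has the form $b+a(n)+c\,\Ren_\alpha$ for some $\alpha>0$. For the strong additivity axiom of \cite{IS} with $\alpha\ne1$, no bound is needed at all.

\begin{corollary}\rm
\label{cor:NA}
Let $\alpha>0$, $\alpha\ne1$, and let the functions $\Hs_n:\Delta_n\to\sR$ satisfy the single axiom
\begin{description}
\item[NA2:] $\Hs_{nm}(P\bQ)=\Hs_n(P)+f^{-1}\big(\sum_kp_k^{(\alpha)}f(\Hs_m(Q_k))\big)$ for all $n,m\ge2$, $P\in\Delta_n$, $\bQ\in\Delta_m^n$, where $f$ is continuous and strictly monotone on an interval containing all values of $\Hs$.
\end{description}
Then $\Hs_n=a(n)+c\,\Ren_\alpha$. If $c\neq0$, then on the range of each $\Hs_m$ the function $f$ is an affine function of $2^{(1-\alpha)x/c}$.
\end{corollary}

\Proof The axiom [\textbf{CA}] holds with $M(\delta_Q)=\Hs(Q)$. So (\ref{eq:main}) holds with $b=0$, where $A=0$ if all $\Hs_n$ are constant. Take $\bQ=(e_2,U_2)$ and vary $P\in\Delta_2$. The left side of (\ref{eq:cond}) stays between $\Hs(e_2)$ and $\Hs(U_2)$. Hence $A$ is bounded on an interval and is linear. If $c\ne0$, then (\ref{eq:cond}) says that $f$ and $2^{(1-\alpha)x/c}$ generate the same weighted means on the range of $\Hs_m$. Two such generators are affine functions of each other \cite[Theorem 83]{HLP}. \done

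\begin{remark}\rm
The term $a(n)$ does not appear in \cite{IS}. Analyticity is used there to make $\Hs_n(U_n)$ proportional to $\log n$, but this does not remove the term, as the positive continuous solution $\Ren_\alpha+\log n$ shows. The term disappears because the proof in \cite{IS} also applies [\textbf{NA2}] to conditional distributions of unequal lengths. Under that reading, the choice $P=(1,0)$, $Q_1=e_2$, $Q_2=e_m$ gives $a(n)=2a(2)$ for all $n\geq4$. Taking $n=8$ gives $a(2)=0$, and then $2a(n)=a(n^2)=0$. So Corollary \ref{cor:NA}, with Theorem \ref{thm:Shannon} for $\alpha=1$, recovers the conclusion of \cite{IS}.\footnote{The value $\alpha=\infty$ is also allowed in \cite{IS}. If the escort distribution is then taken to be uniform on the largest entries, [\textbf{NA2}] makes every $\Hs_n$ constant. Indeed, let $P=(2/3,1/3)$ and $R_1,R_2\in\Delta_n$. The two decompositions of $P(U_3\star R_1,e_3\star R_2)$ give $\Hs(P)+\Hs(U_3)+\Hs(R_1)=\Hs(P)+\Hs(U_3)+\Hs(R_2)$.}
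\end{remark}

We now allow an error in the axiom. The proof of Lemma \ref{lem:zeros} uses an unbounded number of moves, in which errors would accumulate, so a different argument is needed. Condition (i) below is satisfied by every monotone mean of the entropies $\Hs(Q_k)$, including all quasi-linear means and quantiles.

\begin{theorem}\rm
\label{thm:stable}
Let $\omega(x)=x^\alpha$ with $\alpha>0$, $\alpha\ne1$, and let $\varepsilon\geq0$. Let the functions $\Hs_n:\Delta_n\to\sR$ satisfy
\begin{description}
\item[AA:] There is a real function $M$ of the measures $\nu_{P,\bQ}$, with $M(\delta_Q)=\Hs(Q)$, such that for all $n,m\ge2$, $P\in\Delta_n$ and $\bQ\in\Delta_m^n$,
\[
\big|\Hs_{nm}(P\bQ)-\Hs_n(P)-M(\nu_{P,\bQ})\big|\le\varepsilon.
\]
\end{description}
Assume also one of the following conditions:
\begin{description}
\item[(i)] $M(\nu_{P,\bQ})\le M(\nu_{P,\bQ'})$ whenever $\bQ\in\Delta_m^n$, $\bQ'\in\Delta_{m'}^n$ and $\Hs(Q_k)\le\Hs(Q_k')$ for all $k$;
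\item[(ii)] every $\Hs_n$ is symmetric, and $\Hs_2$ is bounded below.
\end{description}
Then there are a unique $c\in\sR$ and a unique completely additive $a$ such that
\begin{equation}
\label{eq:stable}
\big|\Hs_n(P)-a(n)-c\,\Ren_\alpha(P)\big|\le\varepsilon\quad\text{for all }n\ge2\text{ and }P\in\Delta_n.
\end{equation}
No smaller multiple of $\varepsilon$ is valid in general. The bound also holds with $\varepsilon$ replaced by $\varepsilon_0=\sup_{P,Q}|\Hs(P\star Q)-\Hs(P)-\Hs(Q)|\le\varepsilon$. In particular, if $\Hs$ is additive on direct products, then $\Hs_n=a(n)+c\,\Ren_\alpha$ exactly.
\end{theorem}

\Proof We write $x\approx y$ if $|x-y|$ is bounded by a constant which depends only on $\Hs$ and $\varepsilon$, and not on the distributions or dimensions involved. The main task is to show that
\begin{equation}
\label{eq:key}
\Hs(X)\approx\Hs(Y)\quad\text{whenever }X,Y\in\Delta_m\text{ and }s(X)=s(Y).
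\end{equation}

For $w\in(0,\infty)^n$ and $\bQ\in\Delta_m^n$, let $\Phi(w;\bQ)=M(\nu_{P,\bQ})$, where $P$ is chosen with $p_k^\alpha$ proportional to $w_k$. For $\bR\in\Delta_r^n$, put $\bQ\star\bR=(Q_k\star R_k)_k$ and $ws(\bQ)=(w_ks(Q_k))_k$. The vector $P(\bQ\star\bR)$ also arises from the marginal $P\bQ$ by attaching $R_k$ to every entry of its $k$-th block. That block has weight proportional to $w_ks(Q_k)$. Three applications of [\textbf{AA}] therefore give
\begin{equation}
\label{eq:cocycle}
\big|\Phi(w;\bQ\star\bR)-\Phi(w;\bQ)-\Phi(ws(\bQ);\bR)\big|\le3\varepsilon.
\end{equation}

Next, suppose that, for each $k$, the distributions $Q_k$ and $Q_k'$ are direct products of the same two or three factors, possibly in a different order. We claim that
\begin{equation}
\label{eq:reorder}
\Phi(w;\bQ)\approx\Phi(w;\bQ').
\end{equation}
Under (ii) we have $\Hs(P\bQ)=\Hs(P\bQ')$, so the two sides differ by at most $2\varepsilon$. Under (i), $\Phi(w;\bQ)$ lies between the smallest and the largest $\Hs(Q_k)$, which settles the case when $|\Hs|<5\varepsilon$ everywhere. Otherwise fix, once and for all, a distribution $B$ with $|\Hs(B)|\geq5\varepsilon$, and let $\bB=(B,\dots,B)$. We have $|\Hs(Q_k)-\Hs(Q_k')|\le4\varepsilon$. If $\Hs(B)\ge5\varepsilon$, then $\Hs(Q_k)\le\Hs(B\star Q_k')$, so (i) and (\ref{eq:cocycle}) give
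\[
\Phi(w;\bQ)\le\Phi(w;\bB\star\bQ')\le\Phi(w;\bQ')+|\Hs(B)|+3\varepsilon.
\]
If $\Hs(B)\le-5\varepsilon$, we get $\Phi(w;\bQ)\ge\Phi(w;\bQ')-|\Hs(B)|-3\varepsilon$ in the same way. In both cases, exchanging $\bQ$ and $\bQ'$ completes the proof of (\ref{eq:reorder}).

Let $X$ and $Y$ be as in (\ref{eq:key}), and put $\kappa=\Phi((1,1);(X,Y))$. Since $\alpha\ne1$, for large $r$ there are $R_1,R_2\in\Delta_r$ with $s(R_2)=2s(R_1)$. Take $w=(1,1)$, $\bQ=(X,Y)$ and $\bR=(R_1,R_2)$. By (\ref{eq:cocycle}) and (\ref{eq:reorder}),
\[
\kappa+\Phi(w;\bR)\approx\Phi(w;\bQ\star\bR)\approx\Phi(w;\bR\star\bQ)\approx\Phi(w;\bR)+\Phi((1,2);(X,Y)).
\]
Hence $\Phi((1,2);(X,Y))\approx\kappa$.

With equal weights, $(X,Y)$ and $(Y,X)$ define the same measure. Likewise, $(X,Y,Y)$, $(Y,X,Y)$ and $(Y,Y,X)$ with equal weights all define the same measure as $(X,Y)$ with the weights $(1,2)$. Since $s(X)=s(Y)$, equal weights remain equal when (\ref{eq:cocycle}) is applied to these tuples. Multiplying them and using (\ref{eq:reorder}), we obtain
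\begin{align*}
2\kappa&\approx\Phi\big((1,1);(X\star Y,\;Y\star X)\big)\approx\Hs(X\star Y)\approx\Hs(X)+\Hs(Y),\\
3\kappa&\approx\Phi\big((1,1,1);(X\star Y\star Y,\;Y\star X\star Y,\;Y\star Y\star X)\big)\approx\Hs(X\star Y\star Y)\approx\Hs(X)+2\Hs(Y).
\end{align*}
Eliminating $\kappa$ gives (\ref{eq:key}).

We remove the unspecified constant by the limiting method of Hyers \cite{Hyers}. Let $P^{\star j}$ be the $j$-th direct power of $P$. The sequence $\Hs(P^{\star j})+\varepsilon_0$ is subadditive and $\Hs(P^{\star j})-\varepsilon_0$ is superadditive. So the limit
\[
\Hs^*(P)=\lim_{j\to\infty}\frac1j\Hs(P^{\star j})
\]
exists, and $|\Hs^*-\Hs|\le\varepsilon_0$. Applying (\ref{eq:key}) to $X^{\star j}$ and $Y^{\star j}$, we see that $\Hs^*(P)=\varphi_n(\log s(P))$ on $\Delta_n$, for a function $\varphi_n$ on the interval with endpoints $0$ and $(1-\alpha)\log n$. Applying it to $(P\star Q)^{\star j}$ and $P^{\star j}\star Q^{\star j}$, we see that $\Hs^*$ is additive on direct products, that is,
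\[
\varphi_{nm}(x+y)=\varphi_n(x)+\varphi_m(y).
\]
Thus $a(n)=\varphi_n(0)$ is completely additive, and $\varphi_n(x)+a(m)=\varphi_{nm}(x)=a(n)+\varphi_m(x)$ wherever both $\varphi_n$ and $\varphi_m$ are defined. It follows that $A(x)=\varphi_n(x)-a(n)$ does not depend on $n$ and is additive on a half-line. So $\Hs^*$ has the form (\ref{eq:main}) with $b=0$.

Under (ii), $A$ is bounded below on an interval. Under (i), take $\bQ=(e_2,U_2)$. Then $M(\nu_{P,\bQ})$ is bounded for $P\in\Delta_2$, and hence so is $\Hs^*(P\bQ)-\Hs^*(P)$. By (\ref{eq:cond}), $A$ is bounded on an interval. In both cases $A$ is linear, which proves (\ref{eq:stable}) with the bound $\varepsilon_0$.

The difference of two approximants in (\ref{eq:stable}) is bounded and additive on direct products, so it vanishes. Evaluation at $e_n$ and $U_2$ then shows that $a$ and $c$ are unique. Finally, $\Hs=\Ren_\alpha+\varepsilon$ satisfies [\textbf{AA}], (i) and (ii), with the quasi-linear mean generated by $2^{(1-\alpha)x}$. Its approximant is $\Ren_\alpha$, at distance exactly $\varepsilon$. \done

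\begin{remark}\rm
Corollary \ref{cor:NA} and Theorem \ref{thm:stable} fail for $\alpha=1$, even with $\varepsilon=0$, and a lower bound on $\Hs_3$ does not suffice in Theorem \ref{thm:Shannon}. This follows from the example of Dar\'oczy and Maksa \cite{DM}. If $d$ is a nonzero derivation of the field $\sR$, then $\Ren_1(P)+\sum_{p_k>0}d(p_k)^2/p_k$ is nonnegative, symmetric and strongly additive in Shannon's sense. It agrees with $\Ren_1$ on rational distributions, but not everywhere.
\end{remark}

\section{Tsallis entropy}
\label{sec:Tsallis}

Let $h$ be a continuous strictly increasing function on $\sR$ with $h(0)=0$. Its range is an abelian group $G_h$ under the pseudo-addition
\begin{equation}
x\oplus y=h\big(h^{-1}(x)+h^{-1}(y)\big).
\end{equation}
For $h(x)=(2^{\lambda x}-1)/\lambda$, $\lambda\ne0$, this is $x\oplus_\lambda y=x+y+\lambda xy$ on the set where $1+\lambda x>0$. In that case the functions $h(c\,\Ren_\alpha)$ are the Sharma-Mittal entropies \cite{SM}, up to normalization. They include the Havrda-Charv\'at-Tsallis entropy $(s(P)-1)/\lambda$.

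The next theorem gives the family of \cite[Theorem 5.1]{GSK} without continuity, maximality or a quasi-linear mean, and without prescribing escort weights.

\begin{theorem}\rm
Let $\omega$ be a weight function, and let the functions $\Ts_n:\Delta_n\to G_h$ satisfy the following axioms:
\begin{description}
\item[PA1:] $\Ts_n(e_n)=0$ for all $n$, $\Ts_2\geq0$ and $\Ts_2(U_2)>0$.
\item[PA2:] [\textbf{CA}] holds in the group $G_h$, that is, $\Ts_{nm}(P\bQ)=\Ts_n(P)\oplus M(\nu_{P,\bQ})$.
\end{description}
If $\omega$ is proportional to $x$, assume also that $h^{-1}\circ\Ts_3$ is bounded. Then $\omega(x)=Cx^\alpha$ and $\Ts=h(c\,\Ren_\alpha)$ with $C,\alpha,c>0$.
\end{theorem}

\Proof The real functions $\Hs_n=h^{-1}\circ\Ts_n$ satisfy [\textbf{CA}], and $\Hs_2$ is nonnegative and not constant. Theorems \ref{thm:Shannon} and \ref{thm:main} give $\omega(x)=Cx^\alpha$ and $\Hs_n=b+a(n)+c\,\Ren_\alpha$. By [\textbf{PA1}], $b+a(n)=0$ and $c>0$. \done

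Finally, we solve the axiom with the linear escort mean, used in \cite{Abe,IS}, on its own.

\begin{theorem}\rm
Let $\alpha>0$ and $\lambda\neq0$. Let the functions $\Ts_n:\Delta_n\to\sR$, with $1+\lambda\Ts_n>0$, satisfy
\begin{description}
\item[TA2:] $\Ts_{nm}(P\bQ)=\Ts_n(P)\oplus_\lambda\sum_kp_k^{(\alpha)}\Ts_m(Q_k)$ for all $n,m\ge2$, $P\in\Delta_n$, $\bQ\in\Delta_m^n$.
\end{description}
Then, for a completely additive $a:\sN\to\sR$, either $\Ts_n=(2^{a(n)}-1)/\lambda$ for all $n$, or $\alpha\neq1$ and
\begin{equation}
\Ts_n(P)=\frac1\lambda\Big(2^{a(n)}\sum_{k=1}^np_k^\alpha-1\Big)\quad\text{for all }n.
\end{equation}
In particular, if $\Ts_n(e_n)=0$ for all $n$ and $\Ts_2(U_2)>0$, then $\Ts$ is the Havrda-Charv\'at-Tsallis entropy.
\end{theorem}

\Proof The functions $\Hs_n=\log(1+\lambda\Ts_n)$ satisfy the equation in [\textbf{NA2}] with $f(x)=2^x$. For $\alpha\neq1$, Corollary \ref{cor:NA} gives $\Hs_n=a(n)+c\,\Ren_\alpha$. If $c\neq0$, then $2^x$ is an affine function of $2^{(1-\alpha)x/c}$ on an interval, so $c=1-\alpha$. The values $c=0$ and $c=1-\alpha$ give the two stated forms.

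For $\alpha=1$, Lemma \ref{lem:zeros} applies with $b=0$, and (\ref{eq:K}) gives $K_Q(t)=\log(1-t+t\,2^{E(Q)})$. By (\ref{eq:sum}), $K_Q(1)=2K_Q(1/2)$, which means $4\cdot2^{E(Q)}=(1+2^{E(Q)})^2$. Hence $E=0$, and $\Ts$ has the first form. The last assertion follows because $\Ts_n(e_n)=0$ forces $a=0$. \done

\end{document}
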